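# A Short Proof of the Sum-Frequency Instability Criterion for Networked Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider undamped linear oscillator networks in which one edge, or a subnetwork, is modulated by a weak sinusoid. Using a formal multiple-scale expansion, Chikmagalur and Bamieh predicted instability in a wedge around each sum of two natural frequencies. We give a short proof of their criterion, repeated eigenvalues included, under the condition that the modulation does not resonantly couple either mode to a higher one. Their derivation uses this condition without stating it, and we show with a four-node network that the criterion is false without it. The proof consists of one trial function, an energy inequality and a determinant.

## I. Introduction and Problem Formulation

An oscillator can be destabilized by an arbitrarily weak periodic variation of its stiffness. The standard example is the Mathieu equation
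$$\ddot x+(\Omega^2+\epsilon\cos\omega t)\,x=0,$$
which has exponentially growing solutions in a wedge of the $(\omega,\epsilon)$ plane with its tip at $\omega=2\Omega$. The wedge is called an Arnold tongue. In a system with several modes, tongues also appear at sums of two different natural frequencies.

Motivated by power grids and deep brain stimulation, Chikmagalur and Bamieh [1] studied this effect in the network model
$$\ddot\phi+(L+\epsilon P\cos\omega t)\,\phi=0. \tag{1}$$
Here $L$ is the Laplacian of an undirected weighted graph, and $P$ is the Laplacian of the modulated subnetwork. For a single edge, $P=E_{ik}=e_{ik}e_{ik}^*$, where $e_{ik}$ is the difference of the $i$th and $k$th coordinate vectors. They approach the axis $\epsilon=0$ along curves
$$\omega=\omega_0+a\epsilon+O(\epsilon^2),\qquad \omega_0>0. \tag{2}$$
Let $\mathbf v_l,\mathbf v_m$ be unit eigenvectors of $L$ with nonzero eigenvalues $\Omega_l^2,\Omega_m^2$. Their Theorem 1 asserts that single-edge forcing is unstable for small $\epsilon$ if
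$$\omega_0=\Omega_l+\Omega_m,\qquad |a|<\frac{|\mathbf v_m^*E_{ik}\mathbf v_l|}{2\sqrt{\Omega_l\Omega_m}}. \tag{3}$$

Formulas of this kind are classical; see Hsu [2] and the account of the work of Krein and Yakubovich in [3]. The rigorous derivations known to us rest on one of two general theories. One is the perturbation theory of multiple Floquet multipliers or exponents [3]–[5]. The other is averaging, which approximates the whole flow by that of a slow system [6]. We address two questions.

- Can (3) be proved directly, without either theory?
- Does (3) remain valid when a third mode is also in resonance?

The answer to the first is yes, under a nonresonance condition on the third mode. The answer to the second is no in general. Thus **Theorem 1 of [1] is false as printed**, and what we prove is that theorem with its implicit hypothesis restored.

The idea is to observe the system over about $1/\epsilon$ periods. Over one period the predicted multiplier leaves the unit circle by only $O(\epsilon)$, which is why fine eigenvalue estimates are normally needed. Over $1/\epsilon$ periods it leaves by a fixed amount, while the transition matrix stays bounded. A crude determinant estimate then suffices.

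The ingredients are familiar. Our trial function is the usual first-order harmonic balance ansatz. Comparing it with a true solution by an energy estimate is a standard device in instability proofs, as in [7]. The determinant estimate is the one behind Elsner's spectral variation bound [8]. Our contribution is their combination into a short proof, together with the counterexample.

Section II contains the whole proof, Section III gives the counterexample, and Section IV concludes. The Appendix proves a converse that is not needed for the main theorem. The next two subsections fix notation.

### A. Properties of Graph Laplacians

Both $L$ and $P$ are real symmetric. Since $P$ belongs to a subnetwork, it vanishes on $\ker L$. As in [1], we discard the free drift along $\ker L$ and work on its orthogonal complement, where $L$ is positive definite. Nothing else about Laplacians is used.

The *natural frequencies* $\Omega_1,\Omega_2,\dots$ are the positive square roots of the eigenvalues of $L$. For real $s$, let $\Pi(s)$ be the orthogonal projection onto $\ker(L-s^2)$. It is zero unless $|s|$ is a natural frequency. By symmetry of $L$, the equation $(L-s^2)y=r$ is solvable exactly when $\Pi(s)r=0$.

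### B. Stability of Periodic Systems

We write $j=\sqrt{-1}$ and take $\epsilon>0$, since a shift by half a period changes its sign. In the state $z=(L^{1/2}\phi,\dot\phi)$, equation (1) reads
$$\dot z=Sz-\epsilon\cos(\omega t)\begin{bmatrix}0&0\\PL^{-1/2}&0\end{bmatrix}z,\qquad S=\begin{bmatrix}0&L^{1/2}\\-L^{1/2}&0\end{bmatrix}.$$
Because $S$ is skew-symmetric, $\frac{d}{dt}\|z\|^2\le 2b\epsilon\|z\|^2$ with $b=\|PL^{-1/2}\|$. The transition matrix therefore obeys the energy inequality
$$\|\Phi(t,t')\|\le e^{b\epsilon(t-t')},\qquad t\ge t'. \tag{4}$$

Let $T=2\pi/\omega$, and let $M=\Phi(T,0)$ be the monodromy matrix. We call (1) *unstable* if $M$ has an eigenvalue $\rho$ with $|\rho|>1$. The corresponding solution grows at the exponential rate $T^{-1}\log|\rho|$.

## II. Subnetwork Parametric Excitation

We treat a general $P$ from the start, as this costs nothing. The slope of the tongue at $\omega_0=\Omega_l+\Omega_m$ will be
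$$a_{lm}:=\frac{\|\Pi(\Omega_m)P\,\Pi(\Omega_l)\|}{2\sqrt{\Omega_l\Omega_m}}. \tag{5}$$
For $P=E_{ik}$, this equals the bound in (3) when the eigenvalues are simple, and it is never smaller. The nonresonance condition is
$$\Pi(\Omega_l+\omega_0)P\,\Pi(\Omega_l)=0,\qquad \Pi(\Omega_m+\omega_0)P\,\Pi(\Omega_m)=0. \tag{6}$$
It holds automatically unless $2\Omega_l+\Omega_m$ or $\Omega_l+2\Omega_m$ is itself a natural frequency. The derivation in [1, Appendix A] uses it when it keeps only the secular terms that couple modes $l$ and $m$.

### A. Perturbation Analysis

We first show that any solution of the first-order harmonic balance equations produces a true eigenvalue.

**Lemma 1 (Harmonic balance).** *Let $\omega$ follow the curve (2). Fix a real $\nu$ and put $\nu_q=\nu+q\omega_0$ for $q\in\mathbb Z$. Suppose that $\alpha\in\mathbb C$ and vectors $x_q\in\ker(L-\nu_q^2)$, not all zero, satisfy*
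$$\Pi(\nu_q)P(x_{q-1}+x_{q+1})=4\nu_q(\alpha+qa)\,x_q\qquad\text{for all }q. \tag{7}$$
*Let $N=N(\epsilon)$ be any integers with $\epsilon NT\to1$ as $\epsilon\to0$. Then $M^N$ has an eigenvalue $\mu+o(1)$, where $\mu=e^{j(\nu+\epsilon\alpha)NT}$.*

*Proof.* **1) Trial function.** By (7), we can choose vectors $y_q$ with
$$(L-\nu_q^2)y_q=2\nu_q(\alpha+qa)x_q-\tfrac12P(x_{q-1}+x_{q+1}). \tag{8}$$
Only finitely many right-hand sides are nonzero, and we take $y_q=0$ for the others. Define the finite sum
$$\psi(t)=\sum_q(x_q+\epsilon y_q)e^{js_qt},\qquad s_q=\nu+\epsilon\alpha+q\omega.$$
Substitute $\psi$ into the left side of (1), and call the result $f(t)$. Since $s_q^2=\nu_q^2+2\epsilon\nu_q(\alpha+qa)+O(\epsilon^2)$, the coefficient of $e^{js_qt}$ in $f$ is
$$(L-s_q^2)(x_q+\epsilon y_q)+\tfrac\epsilon2P(x_{q-1}+x_{q+1})+O(\epsilon^2),$$
which is $O(\epsilon^2)$ by (8). On $[0,NT]$ the exponentials are uniformly bounded, so $f=O(\epsilon^2)$ there.

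**2) Energy.** The state $z=(L^{1/2}\psi,\dot\psi)$ satisfies $z(NT)=\mu z(0)$. Variation of constants and (4) give
$$(\mu I-M^N)z(0)=\int_0^{NT}\Phi(NT,t)\begin{bmatrix}0\\f(t)\end{bmatrix}dt=O(\epsilon). \tag{9}$$
Moreover, $z(0)\to\sum_q(|\nu_q|x_q,\;j\nu_qx_q)$. This limit is nonzero, because its nonzero terms are eigenvectors of $S$ for the distinct eigenvalues $j\nu_q$.

**3) Determinant.** By (9), the smallest singular value of $\mu I-M^N$ is $O(\epsilon)$. The others are $O(1)$, by (4) and the boundedness of $\mu$. Hence $\det(\mu I-M^N)=O(\epsilon)$. This determinant is the product of the differences between $\mu$ and the eigenvalues of $M^N$, so the smallest difference tends to zero. ∎

### B. Instability Criterion

With two harmonics, (7) reduces to a quadratic equation.

**Theorem 1 (Instability criterion).** *Let $\omega$ follow the curve (2) with $\omega_0=\Omega_l+\Omega_m$, where $l=m$ is allowed, and assume (6). If $|a|<a_{lm}$, then (1) is unstable for all sufficiently small $\epsilon>0$. It has a solution with growth rate $\gamma\epsilon+o(\epsilon)$, where*
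$$\gamma=\tfrac12\sqrt{a_{lm}^2-a^2}.$$

*Proof.* Let $p>0$ be the norm in the numerator of (5). Its singular vectors are unit eigenvectors $u,w$ of $L$, for $\Omega_l^2,\Omega_m^2$ respectively, such that
$$\Pi(\Omega_m)Pu=pw,\qquad \Pi(\Omega_l)Pw=pu.$$
Take $\nu=\Omega_l$, so that $\nu_{-1}=-\Omega_m$. Set $x_0=u$, $x_{-1}=cw$, and all other $x_q=0$. Equations (7) for $q=1,-2$ hold by (6). The only other nontrivial ones, for $q=0,-1$, are
$$cp=4\Omega_l\alpha,\qquad p=4\Omega_m(a-\alpha)c.$$
The first defines $c$. The second then becomes
$$4\alpha(a-\alpha)=a_{lm}^2,$$
which has the root $\alpha=a/2-j\gamma$.

Apply Lemma 1 with $N=\lceil1/(\epsilon T)\rceil$. Since $|\mu|\to e^\gamma$, some eigenvalue $\rho$ of $M$ satisfies $|\rho|^N\to e^\gamma>1$. Thus $T^{-1}\log|\rho|=\gamma\epsilon+o(\epsilon)$. ∎

We make three observations.

- Under (6), Theorem 1 contains the criterion (3), its extension to subnetworks [1, Section III-D], and its extension to repeated eigenvalues [1, Appendix B].
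- The proof never needs the multiplicity of the unperturbed multiplier. Other pairs of modes may have the same sum $\omega_0$, and other natural frequencies may differ from $\Omega_l$ or $\Omega_m$ by $2\omega_0,3\omega_0,\dots$.
- The slope is sharp when no higher-order sum resonance occurs at $\omega_0$. This is Proposition 2 in the Appendix.

### C. Controllability Interpretation

For a single edge, the numerator of (5) factors as $\|\Pi(\Omega_l)e_{ik}\|\,\|\Pi(\Omega_m)e_{ik}\|$. When it is nonzero, condition (6) says that every mode of frequency $2\Omega_l+\Omega_m$ or $\Omega_l+2\Omega_m$ takes equal values at the two ends of the edge. In the language of [1], such modes, if there are any, must be uncontrollable from that edge.

## III. Stability Analysis for a Four-Node Graph

We now show that (6) cannot be dropped. Simultaneous resonances have long been studied by formal expansions [9]; here Lemma 1 lets us settle one example rigorously. Take
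$$L=\begin{bmatrix}35&-29&-5&-1\\-29&35&-5&-1\\-5&-5&11&-1\\-1&-1&-1&3\end{bmatrix},\qquad P=E_{14}. \tag{10}$$
The nonzero eigenvalues are simple. With $b_r=e_{14}^*\mathbf v_r$, the modes are as follows.

| $r$ | $\Omega_r$ | $\mathbf v_r$ | $b_r^2$ |
|---|---|---|---|
| 1 | 2 | $(1,1,1,-3)/\sqrt{12}$ | $4/3$ |
| 2 | 4 | $(1,1,-2,0)/\sqrt6$ | $1/6$ |
| 3 | 8 | $(1,-1,0,0)/\sqrt2$ | $1/2$ |

At $\omega_0=\Omega_1+\Omega_2=6$ we have $a_{12}=1/12$, so (3) predicts instability along the line $a=0$. However, $\Omega_3=\Omega_1+\omega_0$, and (6) fails.

**Proposition 1 (Stabilization by a third mode).** *For the network (10) with $\omega=6$ and all sufficiently small $\epsilon>0$, every solution of (1) orthogonal to $\ker L$ is bounded.*

*Proof.* Take $\nu=2$. The only $\nu_q$ with $\Pi(\nu_q)\ne0$ are $\nu_{-1}=-4$, $\nu_0=2$ and $\nu_1=8$. With $x_{-1}=\xi_2\mathbf v_2$, $x_0=\xi_1\mathbf v_1$ and $x_1=\xi_3\mathbf v_3$, equations (7) become
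$$b_1b_2\xi_1=-16\alpha\xi_2,\qquad b_1(b_2\xi_2+b_3\xi_3)=8\alpha\xi_1,\qquad b_1b_3\xi_1=32\alpha\xi_3.$$
They have a nonzero solution exactly when
$$\alpha^3=\alpha\,b_1^2\Big(\frac{b_3^2}{256}-\frac{b_2^2}{128}\Big)=\frac{\alpha}{1152}.$$
The three roots are real and distinct.

Here $T=\pi/3$. Choose $N\equiv1\pmod3$ with $\epsilon NT\to1$. By Lemma 1 and complex conjugation, the real $6\times6$ matrix $M^N$ has eigenvalues tending to each of the six distinct points $e^{\pm j(2\pi/3+\alpha)}$. Exactly one eigenvalue therefore tends to each point.

Equation (1) is invariant under $t\mapsto-t$, so $M^{-1}=RMR$ with $R=\operatorname{diag}(I,-I)$. Hence the spectrum of $M^N$ is invariant under the reflection $\rho\mapsto1/\bar\rho$. This reflection fixes the six limit points, so for small $\epsilon$ it must fix each eigenvalue. Thus $M^N$ has six distinct eigenvalues on the unit circle. Its powers are bounded, and so is every solution. ∎

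## IV. Conclusion and Further Questions

We draw the following conclusions.

- Under condition (6), the sum-frequency criterion of [1] follows from a quadratic equation and the three steps of Lemma 1. The argument also gives a growth rate.
- Without (6), a third mode can stabilize the very center of the predicted tongue.

Lemma 1 does not assume (6), so any nonreal $\alpha$ solving (7) still implies instability, after conjugating if necessary. It would be useful to describe the resulting tongues in terms of the graph when several modes resonate in a chain.

Our results concern slopes only. They do not decide the boundary case $|a|=a_{lm}$, and they do not supply the $O(\epsilon^2)$ remainder for the boundary curves that is stated in the informal summary of [1].

## Appendix: Sharpness of the Criterion

The following converse uses the Fourier form of Krein's signature argument [3].

**Proposition 2 (Converse).** *Suppose that no sum of two natural frequencies, equal or not, is one of $2\omega_0,3\omega_0,\dots$. If (1) is unstable along (2) for a sequence $\epsilon\to0$, then $\omega_0=\Omega_l+\Omega_m$ and $|a|\le a_{lm}$ for some $l,m$.*

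*Proof.* Write the unstable eigenvalue of $M$ as $e^{j\lambda T}$ with $0\le\operatorname{Re}\lambda<\omega$. By (4), $0\ne\operatorname{Im}\lambda=O(\epsilon)$. The corresponding solution is $e^{j\lambda t}$ times a smooth $T$-periodic function. Expand it as $\sum_qx_qe^{js_qt}$, with $s_q=\lambda+q\omega$ and $\sum_q\|x_q\|^2=1$. Then
$$(s_q^2-L)x_q=\tfrac\epsilon2P(x_{q-1}+x_{q+1}). \tag{11}$$
Multiply by $x_q^*$, sum over $q$, take imaginary parts, and divide by $2\operatorname{Im}\lambda$. This gives
$$\sum_q(\operatorname{Re}s_q)\|x_q\|^2=0. \tag{12}$$

Pass to a subsequence along which $\lambda\to\nu\in[0,\omega_0]$, and put $\nu_q=\nu+q\omega_0$. By (11), $\|x_q\|\le C\epsilon/(1+q^2)$, with $C$ independent of $q$, except at the finitely many $q$ where $|\nu_q|$ is a natural frequency. Along a further subsequence, therefore, $x_q\to\hat x_q\in\ker(L-\nu_q^2)$ with
$$\sum_q\|\hat x_q\|^2=1,\qquad \sum_q\nu_q\|\hat x_q\|^2=0.$$

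It follows that there are nonzero $\hat x_q,\hat x_{q'}$ with $\nu_q>0>\nu_{q'}$. For every such pair, $|\nu_q|+|\nu_{q'}|=(q-q')\omega_0$, so the hypothesis forces $q'=q-1$. Then $0<\nu_q<\omega_0$, which gives $q=0$. Thus only $\hat x_0$ and $\hat x_{-1}$ are nonzero, and for some $l,m$,
$$\nu_0=\Omega_l,\qquad \nu_{-1}=-\Omega_m,\qquad \Omega_l\|\hat x_0\|^2=\Omega_m\|\hat x_{-1}\|^2.$$
In particular, $\omega_0=\Omega_l+\Omega_m$.

Apply $\Pi(\Omega_l)$ to (11) with $q=0$. With $p$ the numerator of (5), we obtain
$$\limsup\frac{|s_0-\Omega_l|}{\epsilon}\le\frac{p\,\|\hat x_{-1}\|}{4\Omega_l\|\hat x_0\|}=\frac{a_{lm}}2.$$
Applying $\Pi(\Omega_m)$ with $q=-1$ gives the same bound for $|s_{-1}+\Omega_m|/\epsilon$. Since $\omega-\omega_0=(s_0-\Omega_l)-(s_{-1}+\Omega_m)$, we conclude that $|a|\le a_{lm}$. ∎

The hypothesis of Proposition 2 implies (6) for every pair with sum $\omega_0$. Indeed, if $\Omega_l+\omega_0$ were a natural frequency, its sum with $\Omega_m$ would be $2\omega_0$, and likewise with $l$ and $m$ exchanged. Under that hypothesis, the slope of the tongue at a sum frequency $\omega_0$ is therefore exactly the largest $a_{lm}$ with $\Omega_l+\Omega_m=\omega_0$.
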